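\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\eps}{{\boldsymbol{\varepsilon}}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
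\newcommand{\CC}{\mathbb{C}}

\begin{document}
\title{\bf Sample Complexity Lower Bounds for\\ Sparse Random Feature Expansions\\ with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse random feature expansion fits scarce data by basis pursuit over $N$ Fourier features, whose weights may be drawn from any distribution. This paper bounds what the best choice of weights can achieve. We consider the order-$q$ functions $g(q^{-1/2}\sum_{i\le q}\pm x_i)$, in which only $q$ signs are unknown. For every set of $N$ weights, basis pursuit needs $(q/\log N)^k$ samples, up to a power of $\log q$, to learn any part of the degree-$k$ component of such a function. The bound holds for every stability parameter and pruning level, and it assumes nothing about the size, separation or sparsity of the weights. For dictionaries of polynomial or quasi-polynomial size, the optimal sample complexity is therefore $q^{k+o(1)}$, as for kernel regression. When $g$ is not a polynomial, vanishing error from polynomially many samples requires $\exp(q^{1-o(1)})$ features. We also prove a version for arbitrary, non-Fourier features, which rules out stability guarantees of the kind used in compressive sensing. The proofs show that a dictionary that can represent these targets can always memorize their samples at a much lower cost.
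\end{abstract}

\section{Introduction}

The appeal of $\ell_1$-minimization is that a large dictionary is cheap in terms of data. In compressive sensing, the number of samples grows only logarithmically with the number of features. This suggests a strategy for any structured family of functions: enlarge and shape the dictionary until each member of the family has a short expansion, and let basis pursuit find it.

Hashemi, Schaeffer, Shi, Topcu, Tran and Ward \cite{HSSTTW} carry out this strategy with random Fourier features \cite{RR}. In their \emph{sparse random feature expansion} (SRFE), the weight distribution is a design parameter. For functions built from terms that each involve $q$ of the $d$ variables, they draw sparse weights on every support of size $q$. This dictionary has at least $\binom dq$ elements, and \cite[Remark 1]{HSSTTW} proposes cheaper sampling schemes to replace it. Later work improved the conditioning estimates \cite{CS,CSW}, the pruning step \cite{XSSW} and the choice of sample points \cite{ACW}. These papers do not address how few samples the \emph{best} dictionary of a given size would need.

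The known lower bounds do not answer this question either. Approximation bounds for random features \cite{YS,GMMM,HSSV} force $N$ to be large, but they place no restriction on the sample size once the dictionary is rich enough. Sample size bounds for kernel methods \cite{GMMM,KMS} use the fact that the output lies in an $m$-dimensional space that is fixed before the $m$ labels are seen. Basis pursuit selects its space from the labels, so it escapes them. Bach \cite[Section 5.4]{Bach} discusses random sampling combined with an $\ell_1$ penalty, and Celentano, Misiakiewicz and Montanari \cite{CMM} prove that the infinite-width version is NP-hard, under randomized reductions, on worst-case data. The learning curves of \cite{BPOD} concern Gaussian weights, with $m$ and $N$ proportional to $d$.

\subsection{Contribution}

We prove a lower bound that holds for every set of weights. The hard targets depend on one signed sum of $q$ variables. The first test function in \cite[Table 1]{HSSTTW} is of this form. The family has only $2^q$ members, yet the SRFE needs about $(q/\log N)^k$ samples to learn their degree-$k$ components (Theorem~\ref{thm:main} and Corollary~\ref{cor:error}). An explicit dictionary of sparse weights attains the exponent $k$ when $\log N=q^{o(1)}$ (Theorem~\ref{thm:upper}). For larger $N$ the two bounds differ by a factor $q^{o(1)}\log N$, which we do not remove. Theorem~\ref{thm:general} gives a weaker conclusion for completely arbitrary features, including ReLU features and polynomial chaos dictionaries. To our knowledge, these are the first lower bounds of this order for basis pursuit that are uniform over the dictionary.

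The closest earlier argument is due to Ardeshir, Hsu and Sanford \cite{AHS}. They show that minimum-norm ReLU interpolation needs almost $d^2$ samples to learn a parity, by comparing the cost of memorizing the data with the cost of representing the target. We use the same comparison. For one fixed norm, the two costs can be estimated separately; see also \cite{BELM} for memorization, and \cite{Woj} for the related quotient property. For an arbitrary dictionary neither cost is known. Our main step is to bound their \emph{ratio}, by building an interpolant out of the representations of the other targets in the family. The step starts from the level-$k$ inequality on the hypercube \cite{OD}, a type of estimate that has also been used against small linear programs \cite{CLRS,Fawzi}. Lower bounds that hold for every linear preconditioning of the LASSO appear in \cite{KKMR}, for linear targets and specially constructed ill-conditioned designs.

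\section{Sparse Expansions with Arbitrary Weights}

\textbf{Notation.} Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf u\cdot\bv=\sum_iu_iv_i$. The sampling measure is $\mu=\mathcal N(\mathbf 0,\I_d)$; since the weights are arbitrary, unit variance is no restriction. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. Throughout, $N\ge3$ and $L=\log N$.

Given weights $\w_1,\dots,\w_N\in\R^d$, put
\[
\phi_j(\x)=\exp(i\,\w_j\cdot\x),\qquad \bphi=(\phi_1,\dots,\phi_N)^T,\qquad f_\bc=\sum_{j=1}^Nc_j\phi_j .
\]
The samples $\x_1,\dots,\x_m$ are i.i.d.\ from $\mu$ and independent of the weights. The feature matrix $\A\in\CC^{m\times N}$ has entries $\phi_j(\x_a)$.

\begin{definition}[\textbf{SRFE Output} \cite{HSSTTW}]\label{def:output}
Let $\y\in\CC^m$ and $\eta\ge0$. An SRFE output is a function $f^\sharp=f_{\bc^\sharp}$, where $\bc^\sharp$ is any minimizer of
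\begin{equation}\label{eq:BP}
\min_\bc\ \|\bc\|_1\qquad\text{s.t.}\qquad\|\A\bc-\y\|\le\eta\sqrt m,
\end{equation}
possibly with some of its entries set to zero (pruning).
\end{definition}

Algorithms 1 and 2 of \cite{HSSTTW} with Fourier features both have this form, as do their subsampled variants. The lower bounds use one property of the output: $\|\bc^\sharp\|_1\le\|\bc\|_1$ for every feasible $\bc$.

\section{A Family of Low Order Functions}

\begin{definition}[\textbf{Signed Ridge Functions}]
Let $q\le d$, and let $g:\R\to\CC$ be square integrable for the standard Gaussian measure. For $\eps\in\{\pm1\}^q$, set
\[
g_\eps(\x)=g\Big(q^{-1/2}\sum_{i=1}^q\varepsilon_ix_i\Big).
\]
We write $\hat g_j$ for the coefficients of $g$ in the orthonormal Hermite basis $\mathrm{He}_j/\sqrt{j!}$.
\end{definition}

In the terminology of \cite[Definition 1]{HSSTTW}, $g_\eps$ is an order-$q$ function with a single term. The designer of the dictionary may know $g$ and the active variables. Only the signs are hidden.

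To measure what is learned in degree $k$, let $D=\binom qk$ and let $\bchi(\x)\in\R^D$ list the monomials $x_T=\prod_{i\in T}x_i$ with $T\subset\{1,\dots,q\}$ and $|T|=k$. Define
\[
h_{k,\eps}(\x)=D^{-1/2}\,\bchi(\eps)\cdot\bchi(\x)=D^{-1/2}\sum_{|T|=k}\varepsilon_Tx_T .
\]
For fixed $\eps$, the functions $h_{1,\eps},\dots,h_{q,\eps}$ are orthonormal in $L^2(\mu)$. For a unit vector $\mathbf u$ one has $\E[x_T\mid\mathbf u\cdot\x=t]=u_T\mathrm{He}_k(t)$, and therefore
\begin{equation}\label{eq:overlap}
\langle g_\eps,h_{k,\eps}\rangle_\mu=\sqrt{k!\,D/q^k}\ \hat g_k\longrightarrow\hat g_k\qquad(q\to\infty).
\end{equation}

\section{Theoretical Analysis}

We first state the bounds and then give the argument for the main one. The proofs of the lemmata and of the remaining results are in the supplementary material.

\subsection{Bounds on the Generalization Error}

The relevant sample size in degree $k$ is
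\begin{equation}\label{eq:mk}
m_k=\frac{q^k}{(\log N)^k\,(\log q)^{2k+1}} .
\end{equation}

\begin{theorem}[\textbf{Lower Bound for Arbitrary Weights}]\label{thm:main}
Fix an integer $k\ge1$ and $\delta\in(0,1)$. There are constants $c,q_0>0$, depending only on $k$ and $\delta$, with the following property. Let $d\ge q\ge q_0$, let $\w_1,\dots,\w_N\in\R^d$ be arbitrary, and let $m\le c\,m_k$. Then there is a set $\mathcal H\subset\{\pm1\}^q$ with $|\mathcal H|\ge(1-\delta)2^q$ such that, with probability at least $1-1/q$ over the samples,
\begin{equation}\label{eq:main}
|\langle f^\sharp,h_{k,\eps}\rangle_\mu|\le\delta\,\max\Big\{\|f^\sharp\|_\mu,\ \frac{\|\y\|}{\sqrt m}\Big\}
\end{equation}
for all $\eps\in\mathcal H$, all $\y\in\CC^m$, all $\eta\ge0$ and all SRFE outputs $f^\sharp$.
\end{theorem}

The inequality holds for all labels and all $\eta$ at once. Hence neither preprocessing the labels nor tuning $\eta$ or the pruning level can avoid it.

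\begin{corollary}[\textbf{Error for Signed Ridge Functions}]\label{cor:error}
Fix $g$, $k\ge1$ and $E\ge0$, and let $q\to\infty$ with $1\le m=o(m_k)$. Draw the weights from any joint distribution, and draw $\eps$ uniformly, independently of the weights and the samples. With probability tending to one,
\begin{equation}\label{eq:error}
\|g_\eps-f^\sharp\|_\mu^2\ \ge\ \sum_{j\ge k}|\hat g_j|^2-o(1)
\end{equation}
for all labels with $|y_a-g_\eps(\x_a)|\le E$, all $\eta\ge0$ and all SRFE outputs. If the joint distribution of the weights is invariant under sign changes of the coordinates of $\R^d$, the same holds for every fixed $\eps$.
\end{corollary}

Gaussian weights have this invariance. So do complete sets of sparse Gaussian weights and the subsampled sets of \cite[Remark 1]{HSSTTW}, at every variance and sparsity level.

\begin{remark}\label{rem:exp}
Suppose that $g$ is not a polynomial, that $m\le q^B$ for a fixed $B$, and that the error tends to zero in probability. Then $\log N\ge q^{1-o(1)}$. Otherwise $\log N\le q^{1-\beta}$ along a subsequence for some $\beta>0$, and \eqref{eq:error} with $k>B/\beta$ is a contradiction. A complete set of $q$-sparse weights has at least $2^q$ elements when $d\ge2q$. Thus a nearly exponential dependence on $q$ cannot be avoided by any other design.
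\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} compares $\bc^\sharp$ only with exact interpolants, so it also covers the LASSO. It allows each feature to be multiplied by a nonzero constant, so it covers weighted $\ell_1$ norms. The result does not conflict with \cite[Theorems 1 and 2]{HSSTTW}, whose bounds are proportional to the $\rho$-norm of the target and not to its $L^2$ norm.
\end{remark}

The next result drops the Fourier structure. Its hypothesis is a guarantee of the usual compressive sensing type, in which the error is proportional to the stability parameter.

\begin{theorem}[\textbf{Lower Bound for Arbitrary Features}]\label{thm:general}
For every $k\ge1$ there are constants $\delta,c>0$ and $C_1\ge2$ with the following property. Let $q\ge k$, and use Definition~\ref{def:output} with any functions $\phi_1,\dots,\phi_N$ satisfying $\|\phi_j\|_\mu\le1$. Let $\eps$ be uniform and $y_a=h_{k,\eps}(\x_a)$. Fix $C_0,R_0\ge1$ and an integer $n\ge1$. Suppose that for each $\eta\in[(C_0C_1)^{-n-1},1]$, with probability at least $1-\delta$ over $\eps$ and the samples, there is an SRFE output with
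\[
\|f^\sharp-h_{k,\eps}\|_\mu\le C_0\eta\qquad\text{and}\qquad\|\bc^\sharp\|_1\le R_0 .
\]
Then
\[
m\ \ge\ c\,(2R_0)^{-2/n}\Big(\frac q{\log N}\Big)^k .
\]
\end{theorem}

For example, let $C_0$ be constant and let $R_0$ be polynomial in $q$. A guarantee that is valid down to some $\eta=o(1)$ forces $m\ge q^{k-o(1)}/(\log N)^k$. A guarantee that is valid down to $\eta=q^{-\Omega(1)}$ forces $m=\Omega((q/\log N)^k)$.

The last theorem shows how close these bounds are to the truth. Its proof uses standard tools.

\begin{theorem}[\textbf{An Upper Bound with Sparse Weights}]\label{thm:upper}
Fix $k\ge1$, $\beta>0$, a function $g$ with finite fourth Gaussian moment, and $\eta>(\sum_{j>k}|\hat g_j|^2)^{1/2}$. Let $q\to\infty$ and $1\le\ell\le q$. There is a set of $N\le(2d+1)^{k\ell}$ weights, each $k\ell$-sparse, for which the following holds. If
\[
m\ge q^\beta(q/\ell)^k\log N
\]
and $y_a=g_\eps(\x_a)$ for a fixed $\eps$, then with probability tending to one every unpruned SRFE output satisfies $\|f^\sharp-g_\eps\|_\mu\le\eta+o(1)$.
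\end{theorem}

\begin{remark}\label{rem:tight}
Let $d\le q^{O(1)}$, and fix a squared error strictly between $\sum_{j>k}|\hat g_j|^2$ and $\sum_{j\ge k}|\hat g_j|^2$. Consider the least sample size that reaches this error with the best dictionary of at most $N$ weights. If $(2d+1)^k\le N\le\exp(q^{o(1)})$, it is $q^{k+o(1)}$. If $\log N=q^a$ with $0<a<1$, it lies between $q^{k(1-a)-o(1)}$ and $q^{k(1-a)+a+o(1)}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

Here and in Appendix~\ref{app:lemmata}, the constants $c,C$ depend only on $k$ and $\delta$, and $q$ is sufficiently large. The cost of correlating with $h_{k,\eps}$ is
\begin{equation}\label{eq:cost}
R(\eps)=\min\big\{\|\bc\|_1:\ \|f_\bc\|_\mu\le1,\ |\langle f_\bc,h_{k,\eps}\rangle_\mu|\ge\delta\big\}\in(0,\infty].
\end{equation}
We never estimate $R(\eps)$. We show that interpolating the data is cheaper than its typical value, whatever that value is.

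For a probability vector $(p_j)_{j\le N}$ and a vector $\bc$ supported where $p_j>0$, put
\[
\|\bc\|_*^2=\sum_{j:\,p_j>0}|c_j|^2/p_j .
\]
By the Cauchy--Schwarz inequality, $\|\bc\|_1\le\|\bc\|_*$. Translating $f_\bc$ multiplies each $c_j$ by a phase, so it preserves $\|\bc\|_*$. This is the only property of Fourier features that we use.

\subsubsection{Isolating one point}

\begin{lemma}[\textbf{Isolation}]\label{lem:isolate}
Suppose that $R(\eps)\le R<\infty$ for at least $\delta2^q$ sign vectors. Then there are a probability vector $(p_j)$, an integer $M$ and a number $B>0$ with
\[
c\,q^k(\log q)^{-2k}\le M\le q^k,\qquad B\le CRL^{k/2}M^{-1/2},
\]
such that the following holds for every fixed set $Z\subset\R^d$ of at most $M$ points. With probability at least $1-2q^{-k-2}$ over $\x\sim\mu$, there is a vector $\bc$ with
\[
f_\bc(\x)=1,\qquad f_\bc|_Z=0,\qquad\|\bc\|_*\le B .
\]
\end{lemma}

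The function $f_\bc$ is a signed average, over $\eps$, of the minimizers in \eqref{eq:cost}. Only $N$ coefficients are available to serve exponentially many sign vectors, and this forces cancellation in the average. The averaging alone handles a constant fraction of the points $\x$. Translations then give $\Omega(\log q)$ independent attempts, one for each of several disjoint blocks of coordinates.

\subsubsection{Interpolating all labels}

\begin{lemma}[\textbf{Interpolation}]\label{lem:interpolate}
Suppose that the conclusion of Lemma~\ref{lem:isolate} holds and that $m\le M/24$. With probability at least $1-1/q$ over the samples, every $\y\in\CC^m$ equals $\A\bc$ for some $\bc$ with $\|\bc\|_1\le CB\sqrt{\log q}\,\|\y\|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s$ be the maximum in \eqref{eq:main}. We may assume that $s>0$. Since $\|f^\sharp/s\|_\mu\le1$, it suffices by \eqref{eq:cost} to prove that $\|\bc^\sharp/s\|_1<R(\eps)$ for $\eps\in\mathcal H$.

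If fewer than $\delta2^q$ sign vectors have finite cost, take $\mathcal H=\{\eps:R(\eps)=\infty\}$. Otherwise, let $R$ be the least number such that $R(\eps)\le R$ for at least $\delta2^q$ sign vectors, and take $\mathcal H=\{\eps:R(\eps)\ge R\}$. In both cases $|\mathcal H|\ge(1-\delta)2^q$, and in the first case there is nothing more to prove.

In the second case, a sufficiently small constant in $m\le c\,m_k$ ensures that $m\le M/24$. An exact interpolant is feasible in \eqref{eq:BP} for every $\eta$. On the event of Lemma~\ref{lem:interpolate} we therefore have
\[
\|\bc^\sharp\|_1\le CR\,\Big(\frac{L^k(\log q)^{2k+1}}{q^k}\Big)^{1/2}\|\y\|\le CR\sqrt{\frac m{m_k}}\ s\le\frac R2\,s ,
\]
after decreasing $c$ once more.
\end{proof}

\section{Examples}

\subsection{The Square of a Sum}
Take $q=d$ and $f(\x)=d^{-1}(x_1+\dots+x_d)^2$. Up to scaling, this is the first function in \cite[Table 1]{HSSTTW}. Here $|\hat g_2|^2=2$, which is the variance of $f$. By Corollary~\ref{cor:error}, for every sign-invariant weight distribution, the SRFE does asymptotically no better than a constant predictor when
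\[
m=o\Big(\frac{d^2}{(\log N)^2(\log d)^5}\Big).
\]
In contrast, PhaseLift recovers the square of any linear form from $O(d)$ Gaussian samples in polynomial time \cite{CL}. The obstruction therefore comes from $\ell_1$-minimization over a fixed dictionary, and not from a lack of information or from computational hardness.

\subsection{A Single Fourier Mode}
Take $g(t)=e^{it}$, so that $|\hat g_j|^2=1/(e\,j!)$. Every target is then a single Fourier feature, and it is $1$-sparse in a dictionary of size $2^q$. For each fixed accuracy, Theorem~\ref{thm:upper} with $\ell=q$ and $d\le q^{O(1)}$ shows that $q^{1+o(1)}$ samples suffice. With $\exp(q^{o(1)})$ features, however they are chosen, a fixed squared error below $1/(e\,k!)$ requires $q^{k-o(1)}$ samples.

\section{Conclusion}
We showed that the choice of weights in a sparse random feature expansion saves at most a factor $(\log N)^k$, up to powers of $\log q$, over the sample size $q^k$ of kernel regression on signed ridge functions. Two questions remain. One is to close the gap in Remark~\ref{rem:tight} when $\log N$ is a power of $q$. The other is whether Theorem~\ref{thm:general} holds for a single value of $\eta$ and without a bound on the coefficients, as it does for Fourier features. Our results require the weights to be independent of the training data, so they do not limit methods that adapt the weights.

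\appendix
\bigskip
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Tools from Probability}

\begin{lemma}[\textbf{Hypercontractivity} \cite{OD}]\label{lem:hyper}
Let $X$ be a polynomial of degree at most $k$ in independent uniform signs, or in independent standard Gaussian variables, with coefficients in a finite-dimensional Hilbert space. For $p\ge2$,
\[
(\E\|X\|^p)^{1/p}\le(p-1)^{k/2}(\E\|X\|^2)^{1/2}.
\]
Consequently, $\PP\big(\|X\|>e\,u^{k/2}(\E\|X\|^2)^{1/2}\big)\le e^{-u}$ for $u\ge1$.
\end{lemma}
The vector-valued form follows from the real scalar form by Minkowski's inequality in $L^{p/2}$. The tail bound is Markov's inequality with $p=u+1$.

\begin{lemma}[\textbf{Matrix Chernoff Inequality} \cite{Tropp}]\label{lem:chernoff}
Let $\mathbf X_a$ be finitely many independent positive semidefinite $M\times M$ matrices with $\|\mathbf X_a\|\le b$. If $t\ge6\|\sum_a\E\mathbf X_a\|$, then $\PP(\|\sum_a\mathbf X_a\|\ge t)\le M2^{-t/b}$.
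\end{lemma}

\begin{lemma}[\textbf{Symmetrization and Contraction} \cite{LT}]\label{lem:contraction}
Let $\mathcal G$ be a separable class of integrable real functions, and let $\varphi:\R\to\R$ be $\Lambda$-Lipschitz with $\varphi(0)=0$. With independent uniform signs $\xi_a$,
\[
\E\sup_{F\in\mathcal G}\Big|\int\varphi(F)\,d\mu-\frac1m\sum_{a=1}^m\varphi(F(\x_a))\Big|\le4\Lambda\,\E\sup_{F\in\mathcal G}\Big|\frac1m\sum_{a=1}^m\xi_aF(\x_a)\Big| .
\]
\end{lemma}

\section{Proofs of the Lemmata}\label{app:lemmata}

The size of the dictionary enters the lower bounds only through the following form of the level-$k$ inequality.

\begin{lemma}[\textbf{Linearization}]\label{lem:linear}
Let $\bc:\{\pm1\}^q\to\CC^N$ satisfy $\|\bc(\eps)\|_1\le R$ for all $\eps$. Let $\W=\E_\eps[\bc(\eps)\bchi(\eps)^T]\in\CC^{N\times D}$ have rows $\W_j$. Then $\sum_j\|\W_j\|\le eRL^{k/2}$.
\end{lemma}
\begin{proof}
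Choose unit vectors $\bb_j\in\CC^D$ with $\W_j\cdot\bb_j=\|\W_j\|$, and put $P_j(\eps)=\bchi(\eps)\cdot\bb_j$. Each $P_j$ has degree $k$ and $\E|P_j|^2=1$. Lemma~\ref{lem:hyper} with $p=1+L$ gives
\[
\sum_j\|\W_j\|=\E\sum_jc_j(\eps)P_j(\eps)\le R\,\E\max_j|P_j|\le RN^{1/p}(p-1)^{k/2}\le eRL^{k/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
\emph{Step 1: averaging over the signs.} If $R(\eps)\le R$, let $\bc(\eps)$ be a minimizer in \eqref{eq:cost}, multiplied by a phase so that $\langle f_{\bc(\eps)},h_{k,\eps}\rangle_\mu\ge\delta$. Otherwise set $\bc(\eps)=\mathbf0$. Let $\W$ be as in Lemma~\ref{lem:linear}, and define
\[
\bzeta(\x)=\W^T\bphi(\x)=\E_\eps\big[f_{\bc(\eps)}(\x)\,\bchi(\eps)\big]\in\CC^D .
\]
Bessel's inequality in $\eps$ and the definition of $h_{k,\eps}$ give
\begin{equation}\label{eq:zeta}
\E_\x\|\bzeta(\x)\|^2\le1,\qquad\E_\x[\bzeta(\x)\cdot\bchi(\x)]=\sqrt D\ \E_\eps\langle f_{\bc(\eps)},h_{k,\eps}\rangle_\mu\ge\delta^2\sqrt D .
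\end{equation}
In particular $\W\ne\mathbf0$. Put $S=\sum_j\|\W_j\|\le eRL^{k/2}$ and $p_j=\|\W_j\|/S$. We regard $\W$ and its column submatrices as maps from Euclidean space to the Hilbert space with norm $\|\cdot\|_*$. Their singular values and Hilbert--Schmidt norms are meant in this sense. Then
\[
\|\W\|_{\mathrm{HS}}^2=\sum_{j:\,p_j>0}\|\W_j\|^2/p_j=S^2 .
\]

\emph{Step 2: disjoint blocks.} Set
\[
\alpha=\frac{\delta^8}{80\cdot3^k},\quad\Lambda=\alpha^{-1/2},\quad r=\big\lceil(k+2)\alpha^{-2}\log q\big\rceil,\quad n=\lfloor q/r\rfloor,\quad D'=\binom nk .
\]
A \emph{block} is a set $J\subset\{1,\dots,q\}$ of size $n$. Let $\W^J$ be $\sqrt{D/D'}$ times the submatrix of $\W$ formed by the columns $T\subset J$. Put
\[
\bzeta^J(\x)=(\W^J)^T\bphi(\x),\qquad\bpsi^J(\x)=(x_T)_{T\subset J}/\sqrt{D'} .
\]
The vector $\bpsi^J(\x)$ depends only on $\x|_J$. It satisfies $\E[\bpsi^J(\bpsi^J)^T]=\I/D'$ and, by Jensen's inequality, $\E\|\bpsi^J\|^4\le3^k$.

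A uniformly random block contains a given $T$ with probability $D'/D$. Taking expectations over both $J$ and $\x$, we obtain from Step 1 that
\[
\E\|\bzeta^J\|^2\le1,\qquad\E\|\W^J\|_{\mathrm{HS}}^2=S^2,\qquad\E[\bzeta^J\cdot\bpsi^J]\ge\delta^2 .
\]
Let $U=|\bzeta^J\cdot\bpsi^J|$. H\"older's inequality gives $(\E U^{4/3})^{3/4}\le3^{k/4}$, and then
\[
\delta^2\le\E U\le\delta^2/2+3^{k/4}\,\PP(U\ge\delta^2/2)^{1/4} .
\]
Hence $\PP(U\ge\delta^2/2)\ge5\alpha$. After three applications of Markov's inequality, the conditions
\begin{equation}\label{eq:good}
|\bzeta^J(\x)\cdot\bpsi^J(\x)|\ge\frac{\delta^2}2,\quad\|\bzeta^J(\x)\|\le\Lambda,\quad\|\bpsi^J(\x)\|\le\Lambda,\quad\|\W^J\|_{\mathrm{HS}}\le\Lambda S
\end{equation}
hold together with probability at least $2\alpha$.

Call $J$ \emph{good} if \eqref{eq:good} holds with probability at least $\alpha$ over $\x$. A random block is good with probability at least $\alpha$. Among $r$ random disjoint blocks, the expected number of good ones is thus at least $\alpha r$. So there is a family $\mathcal J$ of disjoint good blocks with $\alpha r\le|\mathcal J|\le r$.

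For each $J\in\mathcal J$, write $J^c=\{1,\dots,d\}\setminus J$. By Fubini's theorem we can fix $\z^J\in\R^{J^c}$ such that the set
\[
G_J=\big\{\mathbf u\in\R^J:\ \eqref{eq:good}\text{ holds at the point }(\mathbf u,\z^J)\big\}
\]
has Gaussian measure at least $\alpha$. The events $\{\x|_J\in G_J\}$ are independent, because the blocks are disjoint. Therefore
\begin{equation}\label{eq:some}
\PP\big(\x|_J\notin G_J\text{ for all }J\in\mathcal J\big)\le e^{-\alpha^2r}\le q^{-k-2}.
\end{equation}

\emph{Step 3: translation.} Choose $c_1\in(0,1]$ with $e(k+3)^{k/2}\sqrt{2c_1}\le\delta^2/(4\Lambda)$, and set $M=\lfloor c_1D'/(\log q)^k\rfloor$. Since $D'\ge c(q/\log q)^k$, the integer $M$ lies in the stated range.

Fix the set $Z$ and a block $J\in\mathcal J$, and condition on $\x|_{J^c}$. Let $\bv$ vanish on $J$ and equal $\z^J-\x|_{J^c}$ on $J^c$. Then $\bv$ does not depend on $\x|_J$, and $\x+\bv=(\x|_J,\z^J)$. For $\bb\in\CC^{D'}$ define
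\[
F_\bb(\x')=\bzeta^J(\x'+\bv)\cdot\bb=f_{\W^J\bb}(\x'+\bv).
\]
This is an expansion in the features $\phi_j$, and its coefficient vector has norm $\|\W^J\bb\|_*$.

Let $V\subset\CC^{D'}$ consist of all $\bb$ that satisfy $F_\bb|_Z=0$ and are orthogonal to the $M$ leading right singular vectors of $\W^J$. The subspace $V$ has codimension at most $2M$ and does not depend on $\x|_J$. Since $J$ is good, $\|\W^J\|_{\mathrm{HS}}\le\Lambda S$, and so
\begin{equation}\label{eq:onV}
\|\W^J\bb\|_*\le\Lambda SM^{-1/2}\|\bb\|\qquad(\bb\in V).
\end{equation}

Now take $\bb$ to be the orthogonal projection of $\bpsi^J(\x)$ onto $V$. The vector $\bpsi^J(\x)-\bb$ is a polynomial of degree $k$ in $\x|_J$, with mean squared norm at most $2M/D'$. Apply Lemma~\ref{lem:hyper} with $u=(k+3)\log q$. Except with probability $q^{-k-3}$,
\begin{equation}\label{eq:close}
\|\bpsi^J(\x)-\bb\|\le\delta^2/(4\Lambda).
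\end{equation}
Suppose that \eqref{eq:close} holds and that $\x|_J\in G_J$. Then \eqref{eq:good} holds at $\x+\bv$, and $\bpsi^J(\x+\bv)=\bpsi^J(\x)$. It follows that
\[
|F_\bb(\x)|\ge\frac{\delta^2}2-\Lambda\cdot\frac{\delta^2}{4\Lambda}=\frac{\delta^2}4,\qquad\|\bb\|\le\Lambda .
\]
The function $F_\bb/F_\bb(\x)$ equals $1$ at $\x$ and vanishes on $Z$. By \eqref{eq:onV}, its coefficient vector has norm at most
\[
B:=4\delta^{-2}\Lambda^2SM^{-1/2}\le CRL^{k/2}M^{-1/2}.
\]
By \eqref{eq:some} and a union bound over $\mathcal J$, the probability that no block succeeds is at most $q^{-k-2}+rq^{-k-3}\le2q^{-k-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interpolate}]
We draw a larger sample and pass to a random subset of it, in the manner of restricted invertibility arguments \cite{BT}. Let $\x_1,\dots,\x_M$ be i.i.d.\ from $\mu$, and let $\K$ be the matrix with entries
\[
K_{aa'}=\sum_jp_j\,\phi_j(\x_a)\overline{\phi_j(\x_{a'})} .
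\]
Apply Lemma~\ref{lem:isolate} to each point, conditionally on the others. Since $M\le q^k$, with probability at least $1-2q^{-2}$ every coordinate vector $\mathbf e_a\in\CC^M$ has an interpolant with $\|\bc\|_*\le B$. On this event $\K$ is invertible. The least value of $\|\bc\|_*^2$ among the interpolants of a vector $\y$ is $\y^*\K^{-1}\y$. Hence $(\K^{-1})_{aa}\le B^2$ for all $a$.

Set $\lambda=(4(k+2)B^2\log q)^{-1}$, and let $\Q$ be the spectral projector of $\K$ onto its eigenvalues below $\lambda$. Then $\Q\preceq\lambda\K^{-1}$, so $\|\Q\mathbf e_a\|^2\le\lambda B^2$.

Form a set $I$ by keeping each index with probability $1/12$, independently of everything else. The principal submatrix $\Q_{II}$ has the same norm as $\sum_{a\in I}\Q\mathbf e_a\mathbf e_a^*\Q$, whose mean is $\Q/12$. Lemma~\ref{lem:chernoff} gives
\[
\PP_I\big(\|\Q_{II}\|\ge1/2\big)\le M\,2^{-2(k+2)\log q}\le q^{-2}.
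\]
If $\|\Q_{II}\|<1/2$, then $\K\succeq\lambda(\I-\Q)$ implies $\K_{II}\succeq(\lambda/2)\I$.

Since $m\le M/24$, the event $|I|\ge m$ has probability at least $1/2$. Conditionally on this event, the first $m$ points that are kept form an i.i.d.\ sample from $\mu$. Their matrix $\K$ has least eigenvalue at least $\lambda/2$, except with conditional probability $6q^{-2}\le1/q$. In that case every $\y\in\CC^m$ has an interpolant with
\[
\|\bc\|_1\le\|\bc\|_*\le\sqrt{2/\lambda}\,\|\y\|\le CB\sqrt{\log q}\,\|\y\| .\qedhere
\]
\end{proof}

\section{Proofs of the Remaining Results}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
Condition on the weights, and fix $k'\ge k$ and $\delta\in(0,1)$. We have $m_j=(q/(L\log^2q))^j/\log q$ and $m_k\to\infty$. Hence $m_j\ge m_k$ for $j\ge k$, and Theorem~\ref{thm:main} applies to each degree $j=k,\dots,k'$ once $q$ is large.

Let $G=\|g_\eps\|_\mu$, which does not depend on $\eps$ or $q$. By Markov's inequality, with probability at least $1-\delta$ all admissible labels satisfy $\|\y\|/\sqrt m\le\delta^{-1/2}G+E$. If $\|f^\sharp\|_\mu>2G$, the error exceeds $G$ and \eqref{eq:error} holds. For all other outputs, \eqref{eq:main} gives
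\[
|\langle f^\sharp,h_{j,\eps}\rangle_\mu|\le\sqrt\delta\,(2G+E),\qquad j=k,\dots,k',
\]
outside an event of total probability at most $\delta+k'(\delta+1/q)$. Bessel's inequality and \eqref{eq:overlap} then yield
\[
\|g_\eps-f^\sharp\|_\mu\ge\Big(\sum_{j=k}^{k'}|\hat g_j|^2\Big)^{1/2}-\sqrt{k'\delta}\,(2G+E)-o(1).
\]
Let $q\to\infty$, then $\delta\to0$, and then $k'\to\infty$.

For the last assertion, change the signs of the first $q$ coordinates of all samples and all weights according to $\eps$. This leaves $\A$ unchanged and turns the problem for $g_\eps$ into the problem for $g_{(1,\dots,1)}$. Under the stated invariance, the probability of \eqref{eq:error} is thus the same for every $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Set $\delta=9^{-k}/12$, $C_1=2\delta^{-1/2}$ and $\theta=2e\,\delta^{-1}\sqrt{mL^k/D}$. For $t>0$, let $R_t$ be the least $R$ such that all but a fraction $3\delta$ of the sign vectors admit a vector $\bc(\eps)$ with
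\[
\|\bc(\eps)\|_1\le R,\qquad\|f_{\bc(\eps)}-h_{k,\eps}\|_\mu\le t .
\]
We claim that if $R_t<\infty$ and the guarantee holds at $\eta=C_1t$, then
\begin{equation}\label{eq:recursion}
R_{C_0C_1t}\le\theta R_t .
\end{equation}

Let $\mathcal E$ be the set of sign vectors that admit such a $\bc(\eps)$ with $R=R_t$, and set $\bc(\eps)=\mathbf0$ elsewhere. Put $\boldsymbol\Gamma=\E[1_{\mathcal E}\,\bchi(\eps)\bchi(\eps)^T]$. For a unit vector $\bb$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:hyper} give
\[
\E\big[1_{\mathcal E^c}|\bb\cdot\bchi(\eps)|^2\big]\le\sqrt{3\delta}\cdot3^k=1/2 .
\]
So $\boldsymbol\Gamma\succeq\I/2$. Define $\W=\E[\bc(\eps)\bchi(\eps)^T]\boldsymbol\Gamma^{-1}$. Lemma~\ref{lem:linear} gives $\sum_j\|\W_j\|\le2eR_tL^{k/2}$. Moreover,
\[
\W^T\bphi(\x)=D^{-1/2}\bchi(\x)+\z(\x),\qquad\z(\x)=\boldsymbol\Gamma^{-1}\E\big[1_{\mathcal E}\,(f_{\bc(\eps)}-h_{k,\eps})(\x)\,\bchi(\eps)\big],
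\]
and $\E_\x\|\z(\x)\|^2\le4t^2$ by Bessel's inequality.

Let $\Q$ be the orthogonal projector of $\R^D$ onto the span of $\bchi(\x_1),\dots,\bchi(\x_m)$. Invariance of $\mu$ under sign changes makes $\E\Q$ diagonal. Invariance under permutations makes its diagonal constant. Its trace is at most $m$, so $\E\Q\preceq(m/D)\I$.

For uniform $\eps$, independent of the samples, consider $\tilde\bc=\W\Q\bchi(\eps)$. Since $\Q\bchi(\x_a)=\bchi(\x_a)$, we have $f_{\tilde\bc}(\x_a)=y_a+\z(\x_a)\cdot\Q\bchi(\eps)$. Using $\E[\bchi(\eps)\bchi(\eps)^T]=\I$, we obtain
\[
\E\|\A\tilde\bc-\y\|^2\le4t^2m,\qquad\E\|\tilde\bc\|_1\le\sum_j\big(\E\|\W_j\Q\|^2\big)^{1/2}\le\sqrt{\frac mD}\sum_j\|\W_j\|\le\delta\theta R_t .
\]
By Markov's inequality, with probability at least $1-2\delta$ the vector $\tilde\bc$ is feasible for $\eta=C_1t$ and has $\|\tilde\bc\|_1\le\theta R_t$. Combine this with the assumed guarantee. With probability at least $1-3\delta$, some output has error at most $C_0C_1t$ and satisfies $\|\bc^\sharp\|_1\le\theta R_t$. Hence all but a fraction $3\delta$ of the sign vectors admit such a coefficient vector, which proves \eqref{eq:recursion}.

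Now put $t_i=C_0(C_0C_1)^{i-n-1}$ for $0\le i\le n$. The guarantee at the smallest value of $\eta$ gives $R_{t_0}\le R_0$. For $i<n$, the value $C_1t_i$ lies in the assumed range, so \eqref{eq:recursion} gives $R_{t_n}\le\theta^nR_0$. On the other hand, $t_n=1/C_1\le1/2$ and $\|f_\bc\|_\mu\le\|\bc\|_1$, so $R_{t_n}\ge1/2$. Therefore $\theta\ge(2R_0)^{-1/n}$. The theorem follows from $D\ge(q/k)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants here may depend on $g$, $k$, $\beta$ and $\eta$. Let $t\in(0,1/k]$ be a constant chosen below. Take as weights all sums of $k$ vectors from $t\ell^{-1/2}\{0,\pm1\}^d$, each having at most $\ell$ nonzero entries. There are at most $(2d+1)^{k\ell}$ such sums, and each has norm at most $1$.

Split $\{1,\dots,q\}$ into $\lceil q/\ell\rceil$ sets $J$ of size at most $\ell$. Put $u_J=\ell^{-1/2}\sum_{i\in J}\varepsilon_ix_i$ and
\[
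Y=\sqrt{\ell/q}\,\sum_Ju_J,\qquad Y_t=\sqrt{\ell/q}\,\sum_J\frac{\sin(tu_J)}t ,
\]
so that $g_\eps=g(Y)$. The variables $\sin(tu_J)/t-u_J$ are independent and symmetric, with absolute value at most $t^2|u_J|^3$. By Khintchine's inequality, $\|Y_t-Y\|_{L^p(\mu)}\le C_pt^2$ for every $p<\infty$.

Let $P$ be the Hermite expansion of $g$ truncated at degree $k$. For a small constant $t$, the norm $\|P(Y_t)-g_\eps\|_\mu$ is at most a constant smaller than $\eta$, and the $L^4$ norm of this difference is bounded. Expanding the sines shows that $P(Y_t)=f_{\bc^\star}$ with $\|\bc^\star\|_1\le R:=C(q/\ell)^{k/2}$. By Chebyshev's inequality, $\bc^\star$ is feasible with probability tending to one. On that event $\|\bc^\sharp\|_1\le R$.

The degree-$j$ Hermite component of each feature has norm at most $1/\sqrt{j!}$. Apply Lemma~\ref{lem:hyper} with the cutoff $j_0=\lceil\log q/\sqrt{\log\log q}\,\rceil$. For $\|\bc\|_1\le R$ and large $q$,
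\[
\|f_\bc\|_{L^4(\mu)}\le3^{j_0/2}\|f_\bc\|_\mu+R\sum_{j>j_0}\sqrt{3^j/j!}\ \le\ q^{o(1)}\|f_\bc\|_\mu+1 .
\]
Let $\mathcal G=\{f_\bc-\lambda g_\eps:\|\bc\|_1\le R,\ 0\le\lambda\le1\}$. Every $F\in\mathcal G$ with $\|F\|_\mu\le2\eta$ has $L^4$ norm at most $q^{o(1)}$. With $\varphi(z)=\min\{z^2,q^{\beta/2}\}$, such an $F$ therefore satisfies
\[
\|F\|_\mu^2\le\int\big(\varphi(\operatorname{Re}F)+\varphi(\operatorname{Im}F)\big)\,d\mu+q^{-\beta/2+o(1)} .
\]
Apply Lemma~\ref{lem:contraction} to the real and imaginary parts, together with the standard bound on the maximum of $N$ Rademacher averages of bounded terms. The expected largest deviation over $\mathcal G$ between this integral and its empirical version is at most
\[
Cq^{\beta/4}R\sqrt{(\log N)/m}\le Cq^{-\beta/4}.
\]
So, with probability tending to one, every $F\in\mathcal G$ with $\|F\|_\mu\le2\eta$ satisfies
\[
\|F\|_\mu^2\le\frac1m\sum_{a=1}^m|F(\x_a)|^2+o(1).
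\]
The function $f^\sharp-g_\eps$ lies in $\mathcal G$, and its empirical mean square is at most $\eta^2$. If its norm exceeded $2\eta$, scaling it down to norm $2\eta$ would give a member of $\mathcal G$ that violates the last inequality. Hence the inequality applies to $f^\sharp-g_\eps$ itself, which proves the theorem.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{HSSTTW} A. Hashemi, H. Schaeffer, R. Shi, U. Topcu, G. Tran and R. Ward. Generalization bounds for sparse random feature expansions. \emph{Appl. Comput. Harmon. Anal.} 62 (2023), 310--330. Numbering refers to arXiv:2103.03191.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{CS} Z. Chen and H. Schaeffer. Conditioning of random feature matrices: double descent and generalization error. arXiv:2110.11477.
\bibitem{CSW} Z. Chen, H. Schaeffer and R. Ward. Concentration of random feature matrices in high-dimensions. arXiv:2204.06935.
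\bibitem{XSSW} Y. Xie, B. Shi, H. Schaeffer and R. Ward. SHRIMP: sparser random feature models via iterative magnitude pruning. arXiv:2112.04002.
\bibitem{ACW} B. Adcock, K. Can and X. Wang. Christoffel adaptive sampling for sparse random feature expansions. arXiv:2603.18251.
\bibitem{YS} G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. arXiv:1904.00687.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49 (2021).
\bibitem{HSSV} D. Hsu, C. Sanford, R. A. Servedio and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. arXiv:2102.02336.
\bibitem{KMS} P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. \emph{COLT}, 2020.
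\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18 (2017).
\bibitem{CMM} M. Celentano, T. Misiakiewicz and A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996.
\bibitem{BPOD} D. Bosch, A. Panahi, A. \"Oz\c{c}elikkale and D. Dubhashi. Random features model with general convex regularization: a fine grained analysis with precise asymptotic learning curves. arXiv:2204.02678.
\bibitem{AHS} N. Ardeshir, D. Hsu and C. Sanford. Intrinsic dimensionality and generalization properties of the $\mathcal R$-norm inductive bias. arXiv:2206.05317.
\bibitem{BELM} S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
\bibitem{Woj} P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.} 10 (2010).
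\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014. Chapters 9 and 11.
\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{J. ACM} 63 (2016).
\bibitem{Fawzi} H. Fawzi. On polyhedral approximations of the positive semidefinite cone. \emph{Math. Oper. Res.} 46 (2021).
\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. \emph{FOCS}, 2021.
\bibitem{CL} E. J. Cand\`es and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. \emph{Found. Comput. Math.} 14 (2014).
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
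\bibitem{BT} J. Bourgain and L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57 (1987).
\end{thebibliography}
\end{document}
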